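# The Complexity of First-Order Efficient CHAD by Double Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smeding and Vákár proved that CHAD, a reverse-mode automatic differentiation (AD) transformation, has constant-factor overhead when it uses sparse cotangents and mutable accumulators, up to terms linear in the number of inputs and the size of the incoming cotangent. Their theorem concerns a first-order language with products and sums. It assumes constant-time access to accumulators and cheap derivatives of primitive operations. We give a short and complete proof of this theorem under the same assumptions, including its stronger form with arbitrary initial accumulators. The original proof is an induction that tracks the potential of the accumulator state. We instead write down one inequality for each executed subterm and add them up, after which every intermediate cotangent cancels.

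## 1 Introduction

Reverse-mode AD is useful because it computes a gradient for a constant multiple of the cost of the original function [Linnainmaa 1976; Baur and Strassen 1983]. For straight-line programs on scalars, this holds one instruction at a time. For programs with nested tuples it does not. A variable reference takes one step, but its derivative adds two cotangents, and these can be arbitrarily large trees.

Smeding and Vákár [2024], henceforth SV, show that an optimised version of CHAD [Elliott 2018; Vákár and Smeding 2022] nevertheless has the expected complexity. They strengthen the bound with a potential on cotangents and on the accumulator state, and prove it by induction on terms. The induction follows the state through each monadic operation and compensates for the cost of rerunning the monad's handler on each subterm. Their paper sketches three cases, and the complete proof is an Agda development.

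This paper proves the same theorem without following the state through the program. Our contributions are:

- the observation that, after counting the *edges* of cotangents, the additions can be bounded by a single summation over the executed subterms (Section 3);
- a complete proof along these lines for SV's first-order language and cost model (Sections 4.1 and 4.2);
- a check by hand that this proof also yields the explicit constants of the Agda theorem, with 32 in place of 34 (Section 4.3).

Like SV's theorem, ours does not cover arrays, function types or recursion. Our proof has not been mechanised.

## 2 Reverse-Mode CHAD with Sparse Accumulation

We recall the algorithm of SV. Source types are built from $\mathbb R$ and $\mathbf 1$ using $\times$ and $\sqcup$. The terms are

```
t, s ::= x | r | ⟨⟩ | sign s | op(s₁,…,sₖ) | ⟨s,s'⟩ | fst s | snd s | inl s | inr s
       | let x = s in s' | case s of {inl x → s' | inr y → s''}
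```

Here $r$ is a real literal, $\mathsf{sign}:\mathbb R\to\mathbf 1\sqcup\mathbf 1$, and $\mathsf{op}:\mathbb R^k\rightharpoonup\mathbb R$ is a primitive operation with transposed derivative $D\mathsf{op}^t$. Bound variables are distinct from each other and from the free variables.

**Sparse Cotangents.** A cotangent is a finite tree.

- At type $\mathbb R$ or $\mathbf 1$, it is a leaf holding a real number or $\langle\rangle$.
- At a product type, it is a leaf $0$ or a pair $⟪a,b⟫$.
- At a sum type, it is a leaf $0$, or $\mathsf{linl}\ a$, or $\mathsf{linr}\ a$.

Thus the zero of every type, written $0$, is a single leaf. We write $\operatorname{size}a$ for the number of nodes of $a$. The constant-time selectors $\mathsf{lfst}$, $\mathsf{lsnd}$, $\mathsf{lcastl}$ and $\mathsf{lcastr}$ return the requested child of the root, or $0$ if it is absent.

Addition recurses in exactly three cases:

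$$
\begin{aligned}
⟪a_1,a_2⟫+⟪b_1,b_2⟫&=⟪a_1+b_1,\ a_2+b_2⟫,\\
\mathsf{linl}\ a+\mathsf{linl}\ b&=\mathsf{linl}\,(a+b),\\
\mathsf{linr}\ a+\mathsf{linr}\ b&=\mathsf{linr}\,(a+b).
\end{aligned}
$$

Otherwise it returns immediately. Scalars and units are added as usual, $0+a=a+0=a$, and opposite injections add up to $0$. One call of $+$ costs at most $c_\varphi$, not counting its recursive calls.

Returning zero on mismatched injections follows SV's Agda development, whereas their printed algorithm raises an error. We treat an undefined $D\mathsf{op}^t$ in the same way. The two conventions give the same run up to the first error, so Corollary 2 below also bounds the cost of runs that abort.

**The Accumulation Monad.** The state has one *cell* for each source variable in scope. Besides $\mathsf{return}$, `>>=` and `>>`, there are three operations:

- $\mathsf{one}_x\ d$ adds $d$ to the cell of $x$.
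- $\mathsf{scope}_x\ m$ creates a cell for $x$ containing $0$ and runs $m$. It then removes the cell and returns its contents along with the result of $m$.
- $\mathsf{run}\ m\ \langle a_1,\dots,a_n\rangle$ runs $m$ with the cells of the $n$ input variables initialised to the $a_i$. It returns their final contents along with the result of $m$.

As in SV's Table 2, $\mathsf{run}$ costs $O(1)+c_{\rm run}\,n$ plus the cost of $m$. Every other operation costs $O(1)$ plus the cost of the actions, continuation or addition that it executes.

**The Transformation.** The term $\mathcal D[t]$ evaluates to a pair of a value and a *backpropagator*, which maps a cotangent to a monadic action. The rules below are those of SV's Figure 6. An empty sequence of actions means `return ⟨⟩`.

```
D[x]      = ⟨x, λd. oneₓ d⟩
D[t]      = ⟨t, λd. return ⟨⟩⟩              for t = r, ⟨⟩ or sign s
D[fst s]  = let ⟨v,b⟩ = D[s] in ⟨fst v, λd. b ⟪d,0⟫⟩
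D[snd s]  = let ⟨v,b⟩ = D[s] in ⟨snd v, λd. b ⟪0,d⟫⟩
D[inl s]  = let ⟨v,b⟩ = D[s] in ⟨inl v, λd. b (lcastl d)⟩
D[inr s]  = let ⟨v,b⟩ = D[s] in ⟨inr v, λd. b (lcastr d)⟩

D[⟨s,s'⟩] = let ⟨v,b⟩ = D[s] in let ⟨v',b'⟩ = D[s'] in
            ⟨⟨v,v'⟩, λd. b (lfst d) >> b' (lsnd d)⟩

D[op(s₁,…,sₖ)] =
    let ⟨v₁,b₁⟩ = D[s₁] in … let ⟨vₖ,bₖ⟩ = D[sₖ] in
    ⟨op(v₁,…,vₖ), λd. let ⟨d₁,…,dₖ⟩ = Dopᵗ(v₁,…,vₖ; d) in
                      b₁ d₁ >> … >> bₖ dₖ⟩

D[let x = s in s'] =
    let ⟨x,b⟩ = D[s] in let ⟨v,b'⟩ = D[s'] in
    ⟨v, λd. scopeₓ (b' d) >>= λ⟨_,e⟩. b e⟩

D[case s of {inl x → s' | inr y → s''}] =
    let ⟨z,b⟩ = D[s] in case z of {
      inl x → let ⟨v,b'⟩ = D[s'] in
              ⟨v, λd. scopeₓ (b' d) >>= λ⟨_,e⟩. b (linl e)⟩
    | inr y → symmetrically, with s'', y and linr }
```

## 3 Key Ideas

**Isolating the Additions.** The source language has no loops or functions, so the executed subterms form a subtree of the syntax tree. The derivative program does a bounded amount of work for each node and edge of this subtree, with one exception: the recursive calls of $+$. These cannot be bounded one subterm at a time. For example, `let y = x in ⟨y,y⟩` takes five steps, but on the cotangent $⟪p,q⟫$ its derivative computes $p+q$ for arbitrarily large $p$ and $q$.

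**Counting Edges.** Let the *weight* $\|a\|=\operatorname{size}a-1$ be the number of edges of $a$:

$$
\|\text{leaf}\|=0,\qquad \|⟪a,b⟫\|=2+\|a\|+\|b\|,\qquad \|\mathsf{linl}\ a\|=\|\mathsf{linr}\ a\|=1+\|a\|.
$$

Each recursive call of $+$ merges two edges into one. The number of such calls made for a cell is therefore at most the weight put into it minus the weight taken out. Zeros and scalars weigh nothing, so fresh cells and primitive operations need no accounting.

**Adding Up.** Each subterm receives one cotangent and hands cotangents to its children. We compare the weight handed out with the weight received, and sum over all subterms other than variables. Each intermediate cotangent then occurs once on either side and cancels. What remains is a bound on the net weight put into the cells, which is the quantity we need. At no point do we estimate an intermediate cotangent or describe the state between two subterms.

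## 4 Complexity Proof

Let $x_1:\sigma_1,\dots,x_n:\sigma_n\vdash t:\tau$, and let $\rho$ be a valuation of the $x_i$ on which $t$ is defined. Let $d$ be any cotangent of type $\tau$, and $a_i$ any cotangent of type $\sigma_i$. Write $K$ for the cost of evaluating

$$
\mathsf{run}\ (\mathsf{snd}\ \mathcal D[t]\ d)\ \langle a_1,\dots,a_n\rangle \tag{1}
$$

in $\rho$, and $a'_1,\dots,a'_n$ for the final contents of the cells. The following two statements are SV's equations (6) and (7).

**Theorem 1.** *There are constants $c,c'$, depending only on the cost model, such that for all $t$, $\rho$, $d$ and $a_i$ as above,*

$$
K\le c'+c\cdot\operatorname{cost}(t;\rho)+c_{\rm run}\,n+c_\varphi\Big(\operatorname{size}d+\sum_i\operatorname{size}a_i-\sum_i\operatorname{size}a'_i\Big).
$$

**Corollary 2.** *There are constants $c,c',c''$, depending only on the cost model, such that for all $t$, $\rho$ and $d$ as above, evaluating $\mathsf{run}\ (\mathsf{snd}\ \mathcal D[t]\ d)\ \langle0,\dots,0\rangle$ in $\rho$ costs at most*

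$$
c'+c\cdot\operatorname{cost}(t;\rho)+c''n+c_\varphi\operatorname{size}d.
$$

The corollary follows from the theorem because $\operatorname{size}0\le\operatorname{size}a'_i$, and building the tuple of zeros costs $O(1+n)$.

**Cost Model.** We use SV's call-by-value model (their Appendix C). Evaluating a term constructor costs one step in addition to the subterms it evaluates. Hence $N=\operatorname{cost}(t;\rho)$ is the number of *executed* subterm occurrences, namely those outside the `case` branches not taken.

In the target language, creating a closure also costs one step per captured variable. Cotangent and monad operations have the costs given in Section 2. For a $k$-ary primitive, $D\mathsf{op}^t$ costs $O(1+k)$.

### 4.1 Everything Except Addition

Let $T$ be the tree of executed subterm occurrences of $t$, omitting those inside the argument of a `sign`. It has at most $N$ nodes, and $V\subseteq T$ denotes its variable occurrences. A `let` node *binds* its variable, and a `case` node binds the variable of the branch taken. Let $B$ be the set of variables bound by nodes of $T$.

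**Lemma 3.** *The evaluation of (1) has the following properties.*

1. *The backpropagator of each $u\in T$ is applied exactly once, to a cotangent $d_u$, and the resulting action is run exactly once. We have $d_t=d$. The other $d_u$ are given by the second column of Table 1, where $e_x$ denotes the final contents of the cell of $x\in B$.*
2. *There is one cell for each input and each $x\in B$. The only additions are one for each $u\in V$, which adds $d_u$ to the cell of its variable.*
3. *Excluding recursive calls of $+$, the cost is at most $c'+c_0N+c_{\rm run}\,n$, for constants $c',c_0$ of the cost model.*

| Node $u\notin V$ | Cotangents passed to its children, in order | Their total weight is at most |
|---|---|---|
| $r$, $\langle\rangle$, `sign` | none | $0$ |
| `op` | scalars | $0$ |
| pair | $\mathsf{lfst}\ d_u$ and $\mathsf{lsnd}\ d_u$ | $\lVert d_u\rVert$ |
| `inl` or `inr` | $\mathsf{lcastl}\ d_u$ or $\mathsf{lcastr}\ d_u$ | $\lVert d_u\rVert$ |
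| `fst` or `snd` | $⟪d_u,0⟫$ or $⟪0,d_u⟫$ | $\lVert d_u\rVert+2$ |
| `let` binding $x$ | $e_x$ and $d_u$ | $\lVert d_u\rVert+\lVert e_x\rVert$ |
| `case` binding $x$ | $\mathsf{linl}\ e_x$ (or $\mathsf{linr}\ e_x$) and $d_u$ | $\lVert d_u\rVert+\lVert e_x\rVert+1$ |

*Table 1. The second column is read off from the rules for $\mathcal D$, and the third from the definition of weight.*

*Proof.* In its first component, each rule repeats the source operation on the first components of the transformed subterms, binding source variables as the source does. By induction on $t$, the first component of $\mathcal D[t]$ is therefore the value of $t$, and $\mathcal D[t]$ takes the same branches as $t$. So $\mathcal D[u]$ is evaluated exactly once for each $u\in T$.

Now read the second components from the root down. Applying the backpropagator of $u$ once and running its action once does the same for each child of $u$, with the arguments listed in Table 1. This gives (1).

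Only the `let` and `case` rules create local cells, and only the variable rule performs an addition. This gives (2).

For (3), consider a node with $k$ children in $T$. Its rule executes $O(1+k)$ steps of its own, including closure creation, monad operations and, for a variable, the outermost call of $+$. A tree has fewer edges than nodes, so these costs sum to $O(N)$. The arguments of the `sign` nodes of $T$ are disjoint and are evaluated untransformed, at a total cost of at most $N$. The top-level projection, application and $\mathsf{run}$ add $O(1)+c_{\rm run}\,n$. ∎

### 4.2 Counting the Additions

**Lemma 4.** *Computing $a+b$ makes at most $\|a\|+\|b\|-\|a+b\|$ recursive calls.*

*Proof.* We use induction on $a$. If there is no recursion, then $a+b$ is a leaf or one of the summands, so the bound is non-negative. Otherwise $a$, $b$ and $a+b$ have the same root constructor, with $j\in\{1,2\}$ children, and $j$ calls are made directly. The root edges contribute $j+j-j=j$ to the bound. The induction hypothesis accounts for the calls made further down. ∎

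**Proposition 5.** *Let $R$ be the total number of recursive calls of $+$ in the evaluation of (1). Let $G$ be twice the number of projections in $T$ plus the number of `case` nodes in $T$. Then*

$$
R\le\|d\|+G+\sum_i\big(\|a_i\|-\|a'_i\|\big).
$$

*Proof.* *Sum over the cells.* Apply Lemma 4 to the successive additions into one cell. The intermediate contents cancel, leaving the initial weight, plus the weights added, minus the final weight. Local cells start with weight $0$. By Lemma 3(2), summing over all cells gives

$$
R\le\sum_{u\in V}\|d_u\|-\sum_{x\in B}\|e_x\|+\sum_i\big(\|a_i\|-\|a'_i\|\big). \tag{2}
$$

*Sum over the tree.* Add up the inequalities of Table 1 for all $u\in T\setminus V$. Every node except the root is a child of exactly one such $u$, and every $x\in B$ is bound by exactly one. Hence

$$
\sum_{u\in T}\|d_u\|-\|d\|\ \le\ \sum_{u\in T\setminus V}\|d_u\|+\sum_{x\in B}\|e_x\|+G.
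$$

Cancelling the terms indexed by $T\setminus V$ leaves

$$
\sum_{u\in V}\|d_u\|-\sum_{x\in B}\|e_x\|\le\|d\|+G.
$$

Substituting this into (2) proves the claim. ∎

*Proof of Theorem 1.* By Lemma 3(3), $K\le c'+c_0N+c_{\rm run}\,n+c_\varphi R$. Apply Proposition 5, using $G\le2N$ and $\|a\|=\operatorname{size}a-1$, and take $c=c_0+2c_\varphi$. ∎

Proposition 5 can hold with equality. Take $\mathsf{op}(\mathsf{fst}\ x,\dots,\mathsf{fst}\ x)$ with $k\ge1$ arguments and $a_1=0$. Then $G=2k$, $\|a'_1\|=2$ and $R=2k-2$.

### 4.3 The Constants of the Agda Formalisation

The proof of the theorem is complete, but SV's formal statement also has numerical constants, which we can recover. The specification in their Appendix D has $c_\varphi=c_{\rm run}=1$. It adds integers, whose cotangents are units. It also treats literals, `sign` and arithmetic uniformly as unary primitives, whose argument is a base value or a pair of base values. For our proof, this means that $T$ contains all $N$ executed nodes. A primitive may also pass on a cotangent of weight 2, so we let it contribute 2 to $G$.

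Table 2 lists the largest number of steps that each rule takes itself, counted from the functions `chad` and `eval` of that specification.

| Node | Forward pass | Applying the backpropagator | Running the action | Share of $G$ | Total |
|---|---|---|---|---|---|
| variable | 3 | 2 | 2 | 0 | 7 |
| unit | 3 | 2 | 1 | 0 | 6 |
| primitive | 7 | 19 | 0 | 2 | 28 |
| pair | 12 | 18 | 2 | 0 | 32 |
| injection | 7 | 6 | 0 | 0 | 13 |
| projection | 7 | 7 | 0 | 2 | 16 |
| `let` | 11 | 10 | 7 | 0 | 28 |
| `case` | 11 | 10 | 8 | 1 | 30 |

*Table 2. Costs per node in the Agda cost model, excluding children and recursive calls of $+$.*

The top-level expression of Corollary 2, including its tuple of zeros, adds at most $6+4n$ steps. By Proposition 5, the total cost is at most

$$
6+4n+32N+\|d\|\ =\ 5+32\operatorname{cost}(t;\rho)+4n+\operatorname{size}d.
$$

This is the bound of SV's formal theorem, with 32 in place of 34.

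## 5 Related Work

The algorithm, the cost model and the theorem are due to Smeding and Vákár [2024], and their proof is the closest to ours. Two of our ingredients come from their Section 4.3. Lemma 4, which we reproved, is their inequality for sparse addition restated for edges. The third column of Table 1 is a quantitative form of their observation that cotangents are used affinely. They explain informally why these facts should suffice, and then prove the theorem by an induction with the potential $c_\varphi\operatorname{size}$ built into its hypothesis. Our contribution is to combine the two facts directly, by the two sums in Proposition 5. This removes the strengthened induction hypothesis, the intermediate accumulator states and the corrections for repeated uses of $\mathsf{run}$. Our comparison is with their paper; we have not compared with Smeding's later dissertation [2026].

The counting technique is standard. Summing over a whole execution is an alternative to the credits and potentials of amortised analysis [Tarjan 1985], and conservation of flow is a classical tool for counting program steps [Knuth 1997, §2.3.4.1].

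Radul et al. [2023] prove that transposition of linear programs preserves work, using input and output corrections that cancel under composition. This is a related conservation argument. Their language has no sum types, and their cost model charges for each scalar that is discarded. Krawiec et al. [2022] and Smeding and Vákár [2023] establish the efficiency of dual-numbers reverse AD, which is a different algorithm. The latter analysis uses the fact that each backpropagator is invoked at most once, as does our Lemma 3.

We have considered only cost. For the correctness of the computed derivatives, see Vákár and Smeding [2022] on basic CHAD, Meijs [2025] on the optimised algorithm in Agda, and Lucatelli Nunes, Simm and Vákár [2026] on the simply typed treatment of sums.

## References

- W. Baur and V. Strassen. 1983. The complexity of partial derivatives. *Theoretical Computer Science* 22, 317–330.
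- C. Elliott. 2018. The simple essence of automatic differentiation. *Proc. ACM Program. Lang.* 2 (ICFP), Article 70.
- D. E. Knuth. 1997. *The Art of Computer Programming, Volume 1*, 3rd edition. Addison-Wesley.
- F. Krawiec, S. Peyton Jones, N. Krishnaswami, T. Ellis, R. A. Eisenberg and A. Fitzgibbon. 2022. Provably correct, asymptotically efficient, higher-order reverse-mode automatic differentiation. *Proc. ACM Program. Lang.* 6 (POPL).
- S. Linnainmaa. 1976. Taylor expansion of the accumulated rounding error. *BIT* 16, 146–160.
- F. Lucatelli Nunes, D. Simm and M. Vákár. 2026. Simply typed reverse-mode automatic differentiation with variants: denotational correctness via idempotent completion. arXiv:2607.14453.
- B. Meijs. 2025. *Formal Correctness Proofs for Efficient CHAD*. Thesis, Utrecht University.
- A. Radul, A. Paszke, R. Frostig, M. J. Johnson and D. Maclaurin. 2023. You only linearize once: tangents transpose to gradients. *Proc. ACM Program. Lang.* 7 (POPL), 1246–1274.
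- T. J. Smeding. 2026. *Reverse-mode Automatic Differentiation for Functional Array Languages*. Doctoral dissertation, Utrecht University.
- T. J. Smeding and M. I. L. Vákár. 2023. Efficient dual-numbers reverse AD via well-known program transformations. *Proc. ACM Program. Lang.* 7 (POPL), 1573–1600.
- T. J. Smeding and M. I. L. Vákár. 2024. Efficient CHAD. *Proc. ACM Program. Lang.* 8 (POPL). Extended version: arXiv:2307.05738.
- R. E. Tarjan. 1985. Amortized computational complexity. *SIAM J. Algebraic Discrete Methods* 6, 306–318.
- M. Vákár and T. Smeding. 2022. CHAD: Combinatory Homomorphic Automatic Differentiation. *ACM Trans. Program. Lang. Syst.* 44(3), Article 20.
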